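# NON-PARAMETRIC ESTIMATION FOR DIFFUSION PROCESSES OBSERVED WITH BOUNDED ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stationary scalar diffusion with unit diffusion coefficient is recorded on $[0,T]$ with an error of known maximal amplitude $\delta$. Its drift is Lipschitz, points inwards far from the origin, and has known local smoothness $\beta\ge1$. The minimax risk for the drift at a point is shown to be of order $T^{-\beta/(2\beta+1)}+\delta^{\beta/(\beta+2)}$. Banon's recursive estimate attains this order with a suitable kernel and a bandwidth bounded below.

The lower bound rests on a coupling theorem. For a narrow perturbation of the Ornstein-Uhlenbeck drift, the two trajectories can be matched over all time as closely, up to a constant, as the two stationary laws.

If the error does not anticipate the driving noise, a different estimate has risk $O(\delta^{2\beta/(2\beta+3)})$ for $T\ge\delta^{-4}$. This is optimal up to a power of $\log T$.

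## TABLE OF CONTENTS

0) Introduction
1) Estimation of $p(0)$, $p'(0)$ and $m(0)$ under bounded errors
2) Uniform coupling of two diffusion processes
3) Lower bounds under bounded errors
4) Estimation of $m(0)$ under non-anticipating errors
5) Conclusion

## 0) Introduction

In system identification, often all that is known about a measurement error is a bound on its amplitude [Schweppe 1968]. We ask how accurately a non-linear stochastic system can then be identified. Let $X$ be the stationary solution of

$$dX_t=m(X_t)\,dt+dW_t. \tag{0-1}$$

Its stationary density $p$ is proportional to $\exp(2\int_0^x m)$, so that $m=p'/2p$. In [Banon 1976], $m$ is estimated point by point by inserting recursive kernel estimates of $p$ and $p'$ in this relation. The method uses no increments of the record, so it tolerates small errors of any shape. It also appears wasteful: it uses only the stationary law, and ignores the Markov property and the quadratic variation of $X$. We determine how much can be gained by using everything.

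We estimate at the point $0$. Fix $\beta\ge1$ and $L\ge2$, and put $\ell=\lceil\beta\rceil-1$. Let $\mathcal M$ be the class of drifts satisfying:

$H_1$: $m$ is $L$-Lipschitz on $R$.

$H_2$: $m(x)\,\mathrm{sgn}(x)\le-1/L$ for $|x|\ge L$.

$H_3$: on $[-1,1]$, the functions $m,\dots,m^{(\ell)}$ are bounded by $L$, and $m^{(\ell)}$ is $(\beta-\ell)$-Hölder with constant $L$.

The record is a continuous process $Y$ on the same probability space. We consider two assumptions on it:

$E_1$ (bounded error): $|Y_t-X_t|\le\delta$ for all $t$, almost surely.

$E_2$ (no anticipation): $X$ and $Y$ are adapted to a filtration $(\mathcal G_t)$ for which $W$ is a Brownian motion.

A sensor working in real time satisfies $E_2$. A record which is smoothed or compressed afterwards need not. For $\vartheta=m(0)$, $p(0)$ or $p'(0)$, put

$$\mathcal R(\vartheta)=\inf_{\hat\vartheta}\ \sup E|\hat\vartheta-\vartheta|. \tag{0-2}$$

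The infimum is over measurable functions of $(Y_t)_{0\le t\le T}$, which may depend on $\beta,L,\delta$. The supremum is over $m\in\mathcal M$ and all records satisfying $E_1$. We write $\mathcal R^{na}$ when $E_2$ is also imposed.

For exact records the rates are well known; see [Kutoyants 2004] and [Dalalyan 2005]. Independent measurement noise, which can be averaged out, is treated in [Schmisser 2011]. The stability of parametric likelihood estimates under perturbations of the path is studied in [Diehl, Friz and Mai 2016]. Minimax estimation from displaced independent samples is studied in [Chao and Dobriban 2023]. We know of no earlier determination of (0-2).

The difficulty is the lower bound. Add to the drift $-x$ an oscillating bump of height $a$ and width $h$. This moves the stationary law by a distance of order $ah^2$. A distortion $Y=\Theta(X)$ of that size restores the stationary law, but the quadratic variation of $Y$ exposes it. What must be restored is the law of the whole path.

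The usual tools do not achieve this at distance $ah^2$. Transportation inequalities [Djellout, Guillin and Wu 2004] give the larger bound $ah^{1/2}$ in root mean square. Driving both equations by the same noise gives $ah^{3/2}$, and that coupling is optimal among bi-causal ones [Backhoff-Veraguas, Källblad and Robinson 2022]. We obtain $ah^2$, almost surely and uniformly over all time.

In section 1 we bound the risk of Banon's estimates. In section 2 we construct the coupling, and in section 3 we deduce that those estimates have the optimal order. In section 4 we show that they can be improved under $E_2$, and by how much.

Throughout, $c$ and $C$ are positive constants depending only on $\beta$, $L$ and fixed auxiliary functions. In section 2 they are absolute. The norms $\|\cdot\|_q$ refer to Lebesgue measure.

## 1) Estimation of $p(0)$, $p'(0)$ and $m(0)$ under bounded errors

Let $F$ be the distribution function of $p$. By $H_1$-$H_3$, uniformly on $\mathcal M$, the density $p$ is bounded above, is bounded below on each compact set, and has smoothness $\beta+1$ on $[-1,1]$. Moreover

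$$F\le Cp\ \text{ on }(-\infty,0],\qquad 1-F\le Cp\ \text{ on }[0,\infty). \tag{1-1}$$

The process is reversible. Its transition operators $H_t$ are therefore self-adjoint and non-negative definite on $L^2(p)$, with Dirichlet form $\frac12\int u'^2p$.

Integration by parts on each half-line, (1-1) and the Schwarz inequality give $\int(u-u(0))^2p\le C\int u'^2p$. Hence the condition $G_2$ used by Banon holds uniformly:

$$\|H_tf\|_{L^2(p)}\le e^{-ct}\|f\|_{L^2(p)}\qquad\text{if }Ef(X_0)=0. \tag{1-2}$$

**Lemma 1-1** (variance bound)

Let $f_s(x)$ be bounded, measurable, and zero for $|x|>h_s$, where $h_s\le1$. Then

$$\mathrm{Var}\int_0^Tf_s(X_s)\,ds\le C\int_0^T\Big(h_s^3\|f_s\|_\infty^2+(Ef_s(X_0))^2\Big)ds.\qquad\#$$

**Proof**

Put $\bar f_s=f_s-Ef_s(X_0)$ and $J_s(x)=\int_{-\infty}^x\bar f_s\,p$. With scalar products in $L^2(p)$,

$$2\langle\bar f_s,H_r\bar f_u\rangle\le\langle\bar f_s,H_r\bar f_s\rangle+\langle\bar f_u,H_r\bar f_u\rangle.$$

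The variance is thus at most $2\int_0^T\int_0^\infty\langle\bar f_s,H_r\bar f_s\rangle\,dr\,ds$. Since $\langle\bar f_s,u\rangle=-\int J_su'$, the inner integral equals

$$\sup_u\Big\{2\langle\bar f_s,u\rangle-\tfrac12\int u'^2p\Big\}\le2\int J_s^2/p.$$

On $[-h_s,h_s]$ we have $|J_s|\le Ch_s\|f_s\|_\infty$. Elsewhere $|J_s|\le C|Ef_s(X_0)|\,p$ by (1-1). #

Let $K$ be a $C^2$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell+1$. Put

$$h_s=\max\big\{(1+s)^{-1/(2\beta+1)},\ \delta^{1/(\beta+2)}\big\},\qquad b_T=\int_0^Th_s\,ds.$$

Banon's recursive estimates, computed from $Y$, are

$$p_T=\frac1{b_T}\int_0^TK\Big(\frac{-Y_s}{h_s}\Big)ds,\qquad p_T'=\frac1{b_T}\int_0^T\frac1{h_s}K'\Big(\frac{-Y_s}{h_s}\Big)ds. \tag{1-3}$$

We set $m_T=p_T'/(2\max(p_T,p_*))$, where $p_*=\inf_{\mathcal M}p(0)>0$. The changes from [Banon 1976] are the order of the kernel, the floor on the bandwidth, and the safeguard in the denominator.

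**Theorem 1-1** (risk of the recursive estimates)

Let $m\in\mathcal M$, $T\ge1$ and $0\le\delta\le1$. Under $E_1$,

$$E|p_T-p(0)|\le C\big(T^{-1/2}+\delta^{(\beta+1)/(\beta+2)}\big),$$

$$E|p_T'-p'(0)|+E|m_T-m(0)|\le C\big(T^{-\beta/(2\beta+1)}+\delta^{\beta/(\beta+2)}\big).\qquad\#$$

**Proof**

We have $b_T\ge Th_T$ and $\delta\le h_s$. Also $\int_0^Th_s^\gamma ds\le CTh_T^\gamma$ for $\gamma=2$ and $\gamma=\beta+1$.

Replacing $Y_s$ by $X_s$ changes the values of $K$ and $K'$ in (1-3) by at most $C(\delta/h_s)1\{|X_s|\le2h_s\}$. In mean, this changes $p_T$ by at most $C\delta/h_T$ and $p_T'$ by at most $C\delta/h_T^2$. These terms are of the required order, so we may suppose $Y=X$.

Since $E\,h^{-1}K'(-X_0/h)=h\int K(u)p'(-hu)\,du$, the bias of $p_T'$ is at most $Cb_T^{-1}\int_0^Th_s^{\beta+1}ds\le Ch_T^\beta$. By lemma 1-1 its variance is at most $C/b_T$.

The bias of $p_T$ is at most

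$$\frac C{b_T}\int_0^Th_s^{\beta+2}ds\le\frac C{b_T}\int_0^Th_s\big((1+s)^{-1/2}+\delta^{(\beta+1)/(\beta+2)}\big)ds\le C\big(T^{-1/2}+\delta^{(\beta+1)/(\beta+2)}\big).$$

Its variance is at most $Cb_T^{-2}\int_0^Th_s^2ds\le C/T$.

Finally, $p'(0)=2m(0)p(0)$ gives $|m_T-m(0)|\le C(|p_T'-p'(0)|+|p_T-p(0)|)$. #

## 2) Uniform coupling of two diffusion processes

Let $v$ be smooth with compact support, and put $m_0(x)=-x$ and $m_1=m_0+v$. Banon studies the spectrum of (0-1) through the Schroedinger potential $\frac12(m^2+m')$. The potentials of $m_1$ and $m_0$ differ by

$$V(x)=\tfrac12v'(x)+\tfrac12v(x)^2-xv(x). \tag{2-1}$$

Let $g_s$ be the centred Gaussian density of variance $s$, and put

$$A=\int_0^1s\,\|V'*g_s\|_\infty\,ds,\qquad B=\int_0^1\|V'*g_s\|_2\,ds. \tag{2-2}$$

We shall build the path scale by scale, from slow to fast, and apply the change of drift of [Föllmer 1985] in the scale variable. This scheme is used for the sine-Gordon field in [Bauerschmidt and Hofstetter 2022]; see also [Bauerschmidt, Bodineau and Dagallier 2024]. The estimate needed here is the following one. It is uniform in the length of the time interval and in the slow part $\chi$ of the path.

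**Lemma 2-1** (displacement of the mean)

There is an absolute constant $c_0>0$ with the following property. Suppose $B\le c_0$. Let $\lambda\ge1$ and let $\zeta$ be the stationary solution of $d\zeta=-\lambda\zeta\,dt+dW$ on $R$. Let $I$ be a bounded interval, let $\chi$ be a continuous function, and let $\nu$ be the law of $\zeta$ reweighted by

$$\exp\Big(-\int_IV(\chi_u+\zeta_u)\,du\Big)$$

and normalised. Then, for all $t\in R$,

$$|E_\nu\zeta_t|\le C\lambda^{-2}\|V'*g_{1/(2\lambda)}\|_\infty+C\lambda^{-1}B^2.\qquad\# \tag{2-3}$$

**Proof**

By translation it suffices to treat $\zeta_0$, and we may suppose $B>0$. The transition operators of $\zeta$ are

$$P_rf(y)=(f*g_{s(r)})(e^{-\lambda r}y),\qquad s(r)=\frac{1-e^{-2\lambda r}}{2\lambda}.$$

Consequently

$$\|(P_rf)'\|_2=e^{-\lambda r/2}\|f'*g_{s(r)}\|_2. \tag{2-4}$$

Put $f_u(y)=1_I(u)V(\chi_u+y)$ and, for $t\ge0$,

$$w_t(y)=-\log E\Big[\exp\Big(-\int_t^\infty f_u(\zeta_u)du\Big)\,\Big|\,\zeta_t=y\Big],\qquad q_t=w_t'.$$

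Given $\zeta_t=y$, the variable $\zeta_u$ is $e^{-\lambda(u-t)}y$ plus a term not depending on $y$. Hence $w$ has bounded derivatives of every order in $y$, and $q$ is jointly continuous. By the Feynman-Kac formula, away from the end points of $I$,

$$\partial_tw+\tfrac12w''-\lambda yw'+f-\tfrac12q^2=0.$$

Both $w_t$ and $f_t$ vanish for $t>t_+=\max(\sup I,0)$. Integrating the equation and differentiating in $y$, we get

$$q_t=\bar q_t-\frac12\int_0^\infty(P_r\,q_{t+r}^2)'\,dr,\qquad \bar q_t=\int_0^\infty(P_rf_{t+r})'\,dr. \tag{2-5}$$

We first bound $\|q_t\|_2$. The function $n(s)=\|V'*g_s\|_2$ is non-increasing, and $s(r)\ge r/3$ for $r\le1/\lambda$. Cut the integral defining $\bar q_t$ into intervals of length $1/\lambda$. By (2-4),

$$\|\bar q_t\|_2\le\frac1{1-e^{-1/2}}\int_0^{1/\lambda}n(r/3)\,dr\le8B.$$

Let $N(t)=\sup_{u\ge t}\|q_u\|_2$. Young's inequality gives $\|q^2*g_s'\|_2\le s^{-3/4}\|q\|_2^2$. So (2-4) and (2-5) yield

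$$\|q_t-\bar q_t\|_2\le N(t)^2\int_0^\infty e^{-\lambda r/2}s(r)^{-3/4}dr=C_1\lambda^{-1/4}N(t)^2, \tag{2-6}$$

with $C_1$ absolute. Thus $N\le8B+C_1N^2$.

The function $N$ is finite and continuous. Indeed, all the $f_u$ are supported in one interval $[-\rho,\rho]$, and differentiation of the definition of $w_t$ gives

$$|q_t|\le e^{2|I|\|V\|_\infty}\|V'\|_\infty\int_0^{t_+}P_r1_{[-\rho,\rho]}\,dr.$$

The right side is a fixed element of $L^2$, so dominated convergence applies.

Choose $c_0$ with $32c_0\max(C_1,1)<1$. Then the inequality $N\le8B+C_1N^2$ excludes the value $N=16B$. As $N(t_+)=0$, we conclude that

$$\|q_0\|_2\le16B,\qquad\|q_0-\bar q_0\|_2\le C\lambda^{-1/4}B^2. \tag{2-7}$$

Let $\gamma$ be the centred normal law of variance $\sigma^2=1/(2\lambda)$. It is invariant for $P_r$, and $(P_rf)'=e^{-\lambda r}P_rf'$. Therefore $|E_\gamma\bar q_0|\le\lambda^{-1}\|V'*g_{\sigma^2}\|_\infty$. Since $\|g_{\sigma^2}\|_2\le C\lambda^{1/4}$, (2-7) gives

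$$|E_\gamma q_0|\le\lambda^{-1}\|V'*g_{\sigma^2}\|_\infty+CB^2. \tag{2-8}$$

By reversibility, the negative times define a function $w_0^-$ whose derivative obeys the same bounds. Let $G$ be $w_0+w_0^-$ minus its value at $0$. By the Markov property, the law of $\zeta_0$ under $\nu$ is proportional to $e^{-G}\gamma$.

By (2-7), $|G(y)|\le32B|y|^{1/2}$. Jensen's inequality then gives $E_\gamma e^{-G}\ge e^{-1}$. Using $|e^{-G}-1+G|\le G^2e^{|G|}$ and integrating by parts,

$$E_\gamma[ye^{-G}]=-E_\gamma[yG]+O(B^2\sigma^2)=-\sigma^2E_\gamma G'+O(B^2\sigma^2).$$

Together with (2-8), this proves (2-3). #

**Theorem 2-1** (uniform coupling)

If $B\le c_0$, the stationary diffusions $X^0$ and $X^1$ with drifts $m_0$ and $m_1$ can be defined on one probability space so that, almost surely,

$$\sup_{t\in R}|X_t^1-X_t^0|\le C(A+B^2).\qquad\# \tag{2-9}$$

**Proof**

Let $k_\lambda(t)=e^{-\lambda|t|}/(2\lambda)$ be the covariance of the process of lemma 2-1. Its Fourier transform is $(\lambda^2+\omega^2)^{-1}$, so

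$$\|k_\lambda\|_1=\lambda^{-2},\qquad k_\lambda=\int_\lambda^\infty2\kappa\,k_\kappa*k_\kappa\,d\kappa.$$

Let $\mathsf W$ be a white noise on $[1,\infty)\times R$ under a probability $P$. Let $\mathcal F_\lambda$ be generated by its restriction to $[1,\lambda]\times R$. The process

$$\zeta_t^\lambda=\int_\lambda^\infty\!\!\int_R\sqrt{2\kappa}\;k_\kappa(t-s)\,\mathsf W(d\kappa,ds) \tag{2-10}$$

has covariance $k_\lambda$ and is independent of $\mathcal F_\lambda$. We take continuous versions in $t$. Then $\Phi=\zeta^1$ has the law of $X^0$, and $\Phi-\zeta^\lambda$ is $\mathcal F_\lambda$-measurable.

Fix $I=[-n,n]$. Let $dQ=Z\,dP$, where $Z$ is $\exp(-\int_IV(\Phi_t)dt)$ divided by its mean. The variable $Z$ is bounded above and below, and its Malliavin derivative is

$$D_{\lambda,s}Z=-Z\sqrt{2\lambda}\int_Ik_\lambda(t-s)V'(\Phi_t)\,dt.$$

This derivative is bounded in $L^2(d\lambda\,ds)$. The Clark-Ocone formula (see [Nualart 2006]) states that

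$$Z=1+\iint E[D_{\lambda,s}Z\,|\,\mathcal F_\lambda]\,\mathsf W(d\lambda,ds).$$

By Girsanov's theorem, $\tilde{\mathsf W}=\mathsf W-\theta\,d\lambda\,ds$ is therefore a white noise under $Q$, where

$$\theta(\lambda,s)=-\sqrt{2\lambda}\int_Ik_\lambda(t-s)\,E_Q[V'(\Phi_t)\,|\,\mathcal F_\lambda]\,dt.$$

Under $Q$, the conditional law of $\zeta^\lambda$ given $\mathcal F_\lambda$ is the law $\nu$ of lemma 2-1, with $\chi=\Phi-\zeta^\lambda$. Gaussian integration by parts gives

$$E_\nu\zeta_s=-\int_Ik_\lambda(t-s)\,E_\nu V'(\chi_t+\zeta_t)\,dt.$$

Hence $|\theta(\lambda,s)|\le\sqrt{2\lambda}\,M(\lambda)$, where $M(\lambda)$ is the right side of (2-3).

Define $\tilde\Phi$ from $\tilde{\mathsf W}$ as $\Phi$ was defined from $\mathsf W$. Under $Q$ it has the law of $X^0$, and

$$|\Phi_t-\tilde\Phi_t|=\Big|\int_1^\infty\!\!\int_R\sqrt{2\lambda}\,k_\lambda(t-s)\theta(\lambda,s)\,ds\,d\lambda\Big|\le2\int_1^\infty M(\lambda)\frac{d\lambda}\lambda\le C(A+B^2).$$

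The last step uses the substitution $s=1/(2\lambda)$. By continuity the bound holds for all $t$ at once. It does not depend on $n$.

It remains to let $n\to\infty$. Let $U$ be a primitive of $v$; it is bounded. The stationary densities satisfy $p_1\propto e^{2U}p_0$. By the formulas of Girsanov and Itô, the law of $X^1$ on $I$ has, with respect to that of $X^0$, a density proportional to

$$\exp\Big(U(x_{-n})+U(x_n)-\int_IV(x_t)\,dt\Big).$$

So, on $I$, the $Q$-law of $\Phi$ is the law of $X^1$ reweighted by $e^{-U(x_{-n})-U(x_n)}$. On a fixed interval $[-r,r]$ the weight is proportional to

$$(H_{n-r}e^{-U})(x_{-r})\,(H_{n-r}e^{-U})(x_r),$$

where $H$ is the semigroup of $X^1$. By ergodicity this tends boundedly to a positive constant.

The law of $\Phi$ thus converges to that of $X^1$ in total variation on every bounded interval. The laws of $(\tilde\Phi,\Phi)$ are therefore tight for locally uniform convergence. Condition (2-9) defines a closed set of pairs of paths, so any limit point is the required coupling. #

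## 3) Lower bounds under bounded errors

Fix a smooth $\varphi$ supported in $[-1,1]$, with $\varphi(0)=\varphi'(0)=\varphi''(0)=1$. Take

$$v(x)=a\,\varphi''(x/h),\qquad0<h\le h_0,\quad0<a\le\varepsilon h^\beta. \tag{3-1}$$

For small enough constants $\varepsilon$ and $h_0$, both $m_0$ and $m_1$ belong to $\mathcal M$. They are smooth and equal to $-x$ outside $[-1,1]$, so they also satisfy the assumptions $A_1$-$A_6$ of [Banon 1976].

**Lemma 3-1** (a narrow bump)

If $\varepsilon$ and $h_0$ are small enough, then:

(a) $X^0$ and $X^1$ can be coupled with $\sup_t|X_t^1-X_t^0|\le Cah^2$ almost surely.

(b) We have $m_1(0)-m_0(0)=a$, and

$$p_1'(0)-p_0'(0)\ge ca,\qquad p_1(0)-p_0(0)\ge cah,\qquad F_1(0)-F_0(0)\ge cah^2.\qquad\#$$

**Proof**

(a) Write $V'=\frac12v''+r'$, with $r=\frac12v^2-xv$. The function $v''$ is the fourth derivative of $ah^2\varphi(\cdot/h)$. Placing these derivatives either on $\varphi$ or on $g_s$, we get

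$$\|v''*g_s\|_\infty\le Ca\min(h^{-2},h^3s^{-5/2}),\qquad\|v''*g_s\|_2\le Ca\min(h^{-3/2},h^3s^{-9/4}).$$

Since $\beta\ge1$, we have $a\le h$, and so $\|r\|_1\le Cah^2$. Hence

$$\|r'*g_s\|_\infty\le Cah^2s^{-1},\qquad\|r'*g_s\|_2\le Cah^2s^{-3/4}.$$

Splitting the integrals (2-2) at $s=h^2$ gives $A\le Cah^2$ and $B\le Cah^{1/2}$. Thus $B\le c_0$ and $B^2\le Ca^2h\le Cah^2$. Theorem 2-1 applies.

(b) Here $p_1=e^{2U}p_0/z$, with $U=ah\,\varphi'(\cdot/h)$. As $\int U=0$, we have $z=1+O(ah^3)$. Therefore

$$p_1(0)=p_0(0)e^{2ah}/z,\qquad p_1'(0)=2a\,p_1(0),\qquad p_0'(0)=0,$$

and $F_1(0)-F_0(0)=2ah^2p_0(0)+O(ah^3)$. #

**Remark 3-1**

The order in (a) is best possible, even at a single instant. If $|X_0^1-X_0^0|\le\rho$ almost surely, then $F_1(0)\le F_0(\rho)$, and (b) forces $\rho\ge cah^2$. #

**Theorem 3-1** (minimax risk)

For $T\ge1$ and $0\le\delta\le1$, up to constants depending only on $\beta$ and $L$,

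$$\mathcal R(m(0))\asymp\mathcal R(p'(0))\asymp T^{-\beta/(2\beta+1)}+\delta^{\beta/(\beta+2)},$$

$$\mathcal R(p(0))\asymp T^{-1/2}+\delta^{(\beta+1)/(\beta+2)}.$$

The lower bounds in $\delta$ remain true when the whole infinite record is available. #

**Proof**

The upper bounds are theorem 1-1. For the lower bounds, let $Q_0$ and $Q_1$ be the laws of admissible records under $m_0$ and $m_1$. The two-point inequality (see [Tsybakov 2009], Ch. 2) reads

$$\mathcal R(\vartheta)\ge\tfrac12|\vartheta_1-\vartheta_0|\,\big(1-\mathrm{TV}(Q_0,Q_1)\big),\qquad1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}}. \tag{3-2}$$

For $\delta>0$, take $h=h_1\delta^{1/(\beta+2)}$ and $a=\varepsilon h^\beta$. If $h_1$ is a small constant, the coupling of lemma 3-1 has distance at most $\delta$. Then $Y=X^0$ is an admissible record both of $X^0$ and of $X^1$. So $Q_0=Q_1$, even on an infinite horizon, and lemma 3-1(b) gives the terms in $\delta$.

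The terms in $T$ are classical. With $Y=X$, Girsanov's formula gives

$$\mathrm{KL}(Q_1,Q_0)\le4\|U\|_\infty+\frac T2\int v^2p_1\le C(1+Ta^2h).$$

For $m(0)$ and $p'(0)$, take $h=h_0T^{-1/(2\beta+1)}$ and $a=\varepsilon h^\beta$. For $p(0)$, take $h=h_0$ and $a=\varepsilon h_0^\beta T^{-1/2}$. #

**Remark 3-2**

In the first part of this proof the record is exactly an Ornstein-Uhlenbeck process with unit diffusion coefficient. No check of the Markov property, of the quadratic variation or of rare events can reveal the error. #

## 4) Estimation of $m(0)$ under non-anticipating errors

Assumption $E_2$ does not help a method based on the stationary law. In the first example of the proof of theorem 3-1, the coupling gives $F_0(x-\delta)\le F_1(x)\le F_0(x+\delta)$. So the map $\Theta=F_0^{-1}\circ F_1$ moves each point by at most $\delta$. The record $\Theta(X^1)$ satisfies $E_1$ and $E_2$ and has stationary density $p_0$. Any estimate whose limit depends only on that density retains an error of order $\delta^{\beta/(\beta+2)}$.

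To do better, we use the scale function $S(x)=\int_0^xdy/p(y)$. The process $S(X)$ is a local martingale with bracket $\int\psi(X_t)dt$, where

$$\psi=p^{-2},\qquad m=-\psi'/(4\psi). \tag{4-1}$$

The function $\psi$ has smoothness $\beta+1$ on $[-1,1]$, and $\psi'$ is Lipschitz on $[-2,2]$.

We estimate $\psi$ by adding to each squared increment twice its product with the sum of the later increments. Corrections by cross products are familiar in volatility estimation [Barndorff-Nielsen et al. 2008]. Here it is essential that the weight of each product is fixed before the earlier of the two increments.

Let $\delta\le\delta_0$, a small constant, and let $T\ge\delta^{-4}$. Put

$$h=\delta^{2/(2\beta+3)},\qquad N=\lceil1/\delta\rceil,$$

so that $\delta=h^{\beta+3/2}$.

*First half of the record.* Let $\hat F(x)=\frac2T\int_0^{T/2}1\{Y_t\le x\}dt$. From a fixed countable dense subset of $\mathcal M$, choose a drift whose distribution function $\tilde F$ minimises $\sup_{|x|\le2}|\tilde F-\hat F|$ to within $\delta$. Let $\tilde p$ and $\tilde S$ be its density and scale function.

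*Second half of the record.* There are $n\ge T/4$ intervals $[j,j+1]\subset[T/2,T]$ with $j$ an integer. In each of them, omitting the index $j$, define for $0\le k\le N$

$$\tau=\inf\{t\ge j:|Y_t|\ge1\},\qquad t_k=(j+k/N)\wedge\tau,\qquad y_k=\tilde S(Y_{t_k}).$$

With $u(z)=(1,z,\dots,z^{\ell+1})^\top$, put for $k<N$

$$u_k=u(Y_{t_k}/h)\,1\{|Y_{t_k}|\le h\},\qquad Z_k=(y_N-y_k)^2-(y_N-y_{k+1})^2.$$

Then set

$$\Gamma=\frac1N\sum_{j,k}u_ku_k^\top,\qquad\hat\alpha=\Gamma^{-1}\sum_{j,k}u_kZ_k,\qquad\hat m=-\frac{\hat\alpha_1}{4h\max(\hat\alpha_0,\psi_*)}, \tag{4-2}$$

where $\psi_*=\inf_{\mathcal M}\psi(0)>0$. We truncate $\hat m$ to $[-L,L]$, and take $\hat m=0$ if $\Gamma$ is singular. The vector $\hat\alpha$ estimates $\alpha=(h^i\psi^{(i)}(0)/i!)_{0\le i\le\ell+1}$.

In the next two lemmas, $m\in\mathcal M$ and $E_1$, $E_2$ hold.

**Lemma 4-1** (scale function and design matrix)

There are events $\Omega_0\in\mathcal G_{T/2}$ and $\Omega_1$, each of probability at least $1-C\delta$, such that:

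(a) on $\Omega_0$, $\sup_{|x|\le2}|\tilde S-S|\le C\delta$;

(b) on $\Omega_1$, the least eigenvalue of $\Gamma$ is at least $cnh$. #

**Proof**

(a) By (1-2), the empirical distribution function of $X$ on $[0,T/2]$ has variance at most $C/T$ at each point. Apply Chebyshev's inequality, with deviation $\delta$, on a grid of mesh $\delta$ in $[-3,3]$. By monotonicity and $E_1$, we get $\sup_{|x|\le2}|\hat F-F|\le C\delta$ outside an event of probability $C/(T\delta^3)\le C\delta$.

The same bound then holds for $\tilde F-F$. Now

$$\tilde S(x)-S(x)=\int_0^x\frac{(F-\tilde F)'}{p\,\tilde p},$$

and $1/(p\tilde p)$ is bounded with bounded derivative on $[-2,2]$. Integration by parts proves (a).

(b) Fix $\ell+2$ disjoint closed intervals $J_i\subset[-1,1]$ of positive length, with middle thirds $J_i'$. Put

$$\eta_{ij}=\frac1N\,\mathrm{card}\{k<N:X_{j+k/N}\in hJ_i'\}\cdot1\Big\{\sup_{[j,j+1]}|X|\le\tfrac12\Big\}.$$

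For $\delta_0$ small, each time counted here precedes $\tau$ and has $Y/h\in J_i$. Lagrange interpolation gives $\max_i\min_{z\in J_i}|b^\top u(z)|\ge c|b|$ for every vector $b$. So the least eigenvalue of $\Gamma$ is at least $c\min_i\sum_j\eta_{ij}$.

Started in $[-\frac14,\frac14]$, the process stays in $[-\frac12,\frac12]$ for a unit of time with probability at least $c$. By reversibility and the Markov property, $E\eta_{ij}\ge ch$. By (1-2) and the Markov property, $\mathrm{Var}\sum_j\eta_{ij}\le Cn$. Chebyshev's inequality proves (b) outside an event of probability $C/(nh^2)\le C\delta$. #

**Lemma 4-2** (cancellation of the error)

Let $\xi_j=\sum_{k<N}u_k(Z_k-u_k^\top\alpha/N)$, computed in the interval $[j,j+1]$. Then

$$E\Big[1_{\Omega_0}\Big|\sum_j\xi_j\Big|\Big]\le Cnh^{\beta+2}.\qquad\#$$

**Proof**

If $|Y_j|\ge1$, then $\xi_j=0$. We therefore work on the event $\Omega_0\cap\{|Y_j|<1\}$, which belongs to $\mathcal G_j$. There $|X|\le2$ on $[j,\tau]$, and $M_k=S(X_{t_k})$ is a bounded martingale for $(\mathcal G_{t_k})$.

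Put $\Delta_k=M_{k+1}-M_k$, $G_k=M_N-M_k$ and $e_k=y_k-M_k$. By lemma 4-1, $|e_k|\le C\delta$. Expanding the squares,

$$Z_k=\Delta_k^2+2\big(\Delta_kG_{k+1}-e_kG_k+e_{k+1}G_{k+1}\big)+2e_N\Delta_k+O(\delta^2). \tag{4-3}$$

By $E_2$, $e_k$ is $\mathcal G_{t_k}$-measurable and $E[G_k|\mathcal G_{t_k}]=0$ for every $k$. The expression in parentheses thus has mean zero given $\mathcal G_{t_k}$. Only the last error $e_N$ contributes at first order.

Suppose $u_k\ne0$, so that $t_k=j+k/N<\tau$. Itô's formula gives

$$\big|E[\psi(X_{(t_k+r)\wedge\tau})\,|\,\mathcal G_{t_k}]-\psi(X_{t_k})\big|\le Cr.$$

Also $P(\tau<t_k+1/N\,|\,\mathcal G_{t_k})\le C/N$, because $X$ must move by at least $\frac12$ before $\tau$. Hence, by $E_1$ and Taylor's formula,

$$E[\Delta_k^2|\mathcal G_{t_k}]=E\Big[\int_{t_k}^{t_{k+1}}\psi(X_t)dt\,\Big|\,\mathcal G_{t_k}\Big]=\frac{\psi(X_{t_k})+O(\delta)}N=\frac{u_k^\top\alpha+O(h^{\beta+1})}N. \tag{4-4}$$

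Let $\rho_j\le1$ be the proportion of indices $k<N$ with $u_k\ne0$. By $E_1$ and the stationarity of $X$, $E\rho_j\le Ch$. The martingale increments are orthogonal, so

$$E\Big[\Big|\sum_ku_k\Delta_k\Big|^2\,\Big|\,\mathcal G_j\Big]\le CE[\rho_j|\mathcal G_j].$$

Combining this with (4-3), (4-4) and the Schwarz inequality,

$$|E[\xi_j|\mathcal G_j]|\le Ch^{\beta+1}E[\rho_j|\mathcal G_j]+C\delta\,E[\rho_j|\mathcal G_j]^{1/2}.$$

The right side has mean at most $C(h^{\beta+2}+\delta h^{1/2})\le Ch^{\beta+2}$.

Finally, $|\xi_j|\le CN\rho_j$, so $E|\xi_j|^2\le CN^2h$. The martingale differences $\xi_j-E[\xi_j|\mathcal G_j]$ therefore have a sum of mean modulus at most $CN(nh)^{1/2}$. As $n\ge\delta^{-4}/4$, this is at most $Cn\delta h^{1/2}=Cnh^{\beta+2}$. #

**Theorem 4-1** (an improved estimate)

Let $m\in\mathcal M$, $0<\delta\le\delta_0$ and $T\ge\delta^{-4}$. Under $E_1$ and $E_2$, the estimate (4-2) satisfies

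$$E|\hat m-m(0)|\le C\delta^{2\beta/(2\beta+3)}.\qquad\#$$

**Proof**

We have $\hat\alpha-\alpha=\Gamma^{-1}\sum_j\xi_j$. Lemmas 4-1 and 4-2 give

$$E[1_{\Omega_0\cap\Omega_1}|\hat\alpha-\alpha|]\le Ch^{\beta+1}.$$

By (4-1), $|\hat m-m(0)|\le C|\hat\alpha-\alpha|/h$. The complement of $\Omega_0\cap\Omega_1$ contributes at most $C\delta\le Ch^\beta$. #

In particular, for small $\delta$ the record used for $X^1$ in the first part of the proof of theorem 3-1 cannot satisfy $E_2$. Anticipation is necessary for that lower bound.

**Theorem 4-2** (lower bound without anticipation)

For $T\ge2$ and $0<\delta\le1$,

$$\mathcal R^{na}(m(0))\ge c\,(\delta/\log T)^{2\beta/(2\beta+3)}.\qquad\#$$

**Proof**

Take $v$ as in (3-1), with $a=\varepsilon h^\beta$. By lemma 3-1 we can choose stationary initial values with $|X_0^1-X_0^0|\le Cah^2$. Drive both equations by one Brownian motion $W$, independent of these values. Then $D=X^1-X^0$ satisfies $dD=(-D+v(X^1))dt$.

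We remove $v$ by the device of [Zvonkin 1974]. The function $w=2ah^2\varphi(\cdot/h)$ satisfies $\frac12w''=v$ and $|w|+|m_1w'|\le Cah^2$. For $\bar D=D-w(X^1)$, Itô's formula gives

$$d\bar D=-\big(\bar D+(w+m_1w')(X^1)\big)dt-d\Lambda,\qquad\Lambda_t=\int_0^tw'(X_s^1)\,dW_s.$$

Solve this linear equation and integrate by parts on each unit interval. This yields

$$\sup_{t\le T}|D_t|\le Cah^2+C\max_{0\le j\le T}\ \sup_{t\in[j,j+1]}|\Lambda_t-\Lambda_j|. \tag{4-5}$$

The bracket of $\Lambda$ over $[j,j+1]$ is at most $Ca^2h^2O_j$, where $O_j$ is the time then spent by $X^1$ in $[-h,h]$. By Tanaka's formula, $E_xO_0\le Ch$ for $|x|\le h$. The strong Markov property extends this to every $x$. Iterating the Markov property gives $EO_j^k\le k!\,(Ch)^k$, and so $E\exp(cO_j/h)\le2$.

Thus $\max_{j\le T}O_j\le Ch\log T$ with probability at least $7/8$. A continuous martingale started at $0$ reaches modulus $x$ while its bracket is at most $y$ with probability at most $2e^{-x^2/(2y)}$. A union bound in (4-5) then gives

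$$P\Big(\sup_{t\le T}|D_t|\le Cah^{3/2}\log T\Big)\ge\frac34.$$

Choose $h=h_1(\delta/\log T)^{2/(2\beta+3)}$, with $h_1$ so small that the bound inside this probability is at most $\delta$. Under $m_0$, let $Y=X^0$. Under $m_1$, let $Y$ be $X^1$ minus the truncation of $D$ to $[-\delta,\delta]$. Both records satisfy $E_1$ and $E_2$, and they coincide on $[0,T]$ with probability at least $3/4$. The inequality (3-2), which holds equally for $\mathcal R^{na}$, gives $\mathcal R^{na}(m(0))\ge3a/8$. #

## 5) Conclusion

Table 5-1 collects the results for the drift. Against arbitrary bounded errors, no use of the dynamics improves on Banon's method by more than a constant factor. Against non-anticipating errors, a long record allows a gain of a power of $\delta$. For Lipschitz drifts ($\beta=1$) the two exponents are $1/3$ and $2/5$.

Table 5-1 (Minimax risk for $m(0)$ over $\mathcal M$, up to constants)

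| Errors | Lower bound | Upper bound | Estimate |
|---|---|---|---|
| $E_1$ | $T^{-\frac\beta{2\beta+1}}+\delta^{\frac\beta{\beta+2}}$ (Th. 3-1) | the same (Th. 1-1) | recursive kernel estimate (1-3) |
| $E_1$, $E_2$ | $(\delta/\log T)^{\frac{2\beta}{2\beta+3}}$ (Th. 4-2) | $\delta^{\frac{2\beta}{2\beta+3}}$ for $\delta\le\delta_0$, $T\ge\delta^{-4}$ (Th. 4-1) | corrected increments (4-2) |

Under $E_2$ the two bounds determine the exponent of $\delta$ when $T\ge\delta^{-4}$ and $\log T=\delta^{-o(1)}$. We have not determined the logarithmic factor, nor the risk for shorter records or for an infinite one. The case $\beta<1$ is also open, because the term $B^2$ in (2-9) is then too large for the argument of lemma 3-1.

## References

1. Backhoff-Veraguas, J., Källblad, S. and Robinson, B. A. (2022): "Adapted Wasserstein distance between the laws of SDEs," arXiv:2209.03243.

2. Banon, G. (1976): "Non-parametric estimation for diffusion processes," Memorandum ERL-M599, University of California, Berkeley.

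3. Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2008): "Designing realized kernels to measure the ex post variation of equity prices in the presence of noise," Econometrica 76.

4. Bauerschmidt, R., Bodineau, T. and Dagallier, B. (2024): "Stochastic dynamics and the Polchinski equation: an introduction," Probab. Surveys 21.

5. Bauerschmidt, R. and Hofstetter, M. (2022): "Maximum and coupling of the sine-Gordon field," Ann. Probab. 50.

6. Chao, P. and Dobriban, E. (2023): "Statistical estimation under distribution shift: Wasserstein perturbations and minimax theory," arXiv:2308.01853.

7. Dalalyan, A. (2005): "Sharp adaptive estimation of the drift function for ergodic diffusions," Ann. Statist. 33.

8. Diehl, J., Friz, P. and Mai, H. (2016): "Pathwise stability of likelihood estimators for diffusions via rough paths," Ann. Appl. Probab. 26.

9. Djellout, H., Guillin, A. and Wu, L. (2004): "Transportation cost-information inequalities and applications to random dynamical systems and diffusions," Ann. Probab. 32.

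10. Föllmer, H. (1985): "An entropy approach to the time reversal of diffusion processes," Lecture Notes in Control and Inform. Sci. 69, Springer.

11. Kutoyants, Yu. A. (2004): "Statistical inference for ergodic diffusion processes," Springer.

12. Nualart, D. (2006): "The Malliavin calculus and related topics," Springer, second edition.

13. Schmisser, E. (2011): "Non-parametric drift estimation for diffusions from noisy data," Statistics & Decisions 28.

14. Schweppe, F. C. (1968): "Recursive state estimation: unknown but bounded errors and system inputs," IEEE Trans. Automat. Control 13.

15. Tsybakov, A. B. (2009): "Introduction to nonparametric estimation," Springer.

16. Zvonkin, A. K. (1974): "A transformation of the phase space of a diffusion process that removes the drift," Math. USSR Sbornik 22.
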